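# Sharp Quadratic Bounds on the Number of Linearly Adapted Parameters in Time-Invariant Rejection of Hybrid Sinusoidal Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent adaptive controller for linear systems with periodic state jumps tunes more than $4q^2$ parameters to reject $q$ unknown sinusoids. We study how far this number can be lowered for exact rejection on a known stable plant, using finite-dimensional Youla–Kucera filters that depend linearly on the parameters. First, if the filters are time-invariant and the phase jumps are unknown, at least $q(q+3)/2$ parameters are necessary, whatever the filter order. Second, if the disturbance matrices are unknown and the parameters must stay in a ball independent of them, time-invariant filters need $q(q+2)$ parameters, even without phase jumps. This bound is attained on every plant with right-invertible flow and fully actuated jumps. Third, on the same plants and over any bounded frequency band, $5q$ parameters suffice when the filter coefficients may depend on the time since the last jump. For the linear error model of a robot walking on sinusoidally moving ground, the time-invariant minimum is exactly $q(q+3)/2$ with position output, and exactly $q$ if velocity is also measured.

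**Index Terms**—Adaptive control, hybrid systems, disturbance rejection, overparameterization, lower bounds.

## I. Introduction

A robot walking on a ship deck faces a persistent disturbance of unknown frequencies, and each footstep resets its tracking error. Chang, Stewart, Ioannou, and Gu [1] modeled this as the rejection of hybrid sinusoids (sinusoids whose phases may jump) in a linear system with periodic jumps. They proposed an adaptive Youla–Kucera (YK) controller. Its output is linear in the adapted parameters, which is what allows a standard adaptive law to be used. The price is more than $4q^2$ parameters for $q$ frequencies. For systems without jumps, the corresponding designs use a number proportional to $q$ [2], and even exactly $q$ [3].

Quadratic growth also appears in hybrid regulation with a known exosystem. That theory was developed in [4], which gives both time-varying and time-invariant regulators, and in [5]. The regulators of [6], [7] use a jump internal model with a copy of the exosystem for each state of the flow internal model. These constructions do not show that a quadratic number of adapted parameters is necessary. Among lower bounds, [8] proves a linear bound on the number of filters needed for online prediction, and [9] shows that uncertainty in a time-varying plant can rule out any finite linear parameterization of the ideal input. We know of no superlinear lower bound for the problem in [1].

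In this paper, we bound the parameter count over all finite-dimensional YK structures that are linear in their parameters and achieve exact rejection. The contributions are:

1. For time-invariant filters and unknown phase jumps, we prove the lower bound $q(q+3)/2$, even when the disturbance enters through one known channel. For unknown disturbance matrices and a bounded parameter set, we prove the lower bound $q(q+2)$, even when the phase jumps are known.
2. We attain $q(q+2)$ on every plant with right-invertible flow and fully actuated jumps. The ideal parameters depend only on the frequencies and phase jumps, and no observability condition is needed.
3. We show that time invariance causes the quadratic growth. On the same plants, clock-dependent filters need only $5q$ parameters over any bounded band, and they cannot use fewer than $q$.
4. For the walking model of [1], we determine the exact time-invariant minimum in three of four natural cases, and within a factor of two in the fourth.

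Sections II and III give the notation and the problem. Section IV presents the lower bounds, Section V the controllers, and Section VI their adaptive form. Section VII treats walking, Section VIII discusses limitations, and Section IX concludes.

## II. Preliminaries and Notation

Events occur at $t_k=kT$. For a signal $f$, write $f_k(\tau)=f(t_k+\tau)$ for $\tau\in[0,T]$, with one-sided limits at the ends. We call $\tau$ the *clock*. Let $D=d/d\tau$, $(\mathcal If)_k(\tau)=\int_0^\tau f_k$, and $(\delta f)_k=f_{k-1}$. The imaginary unit is $\mathrm j$, the Laplace variable is $X$, and $\sigma(A)$ is the spectrum of $A$.

A *filter* with input $f$ and output $o$ is a finite-dimensional system

$$
\dot\eta=F\eta+Gf,\qquad \eta(t_k^+)=J\eta(t_k^-)+Kf(t_k^-),\qquad o=H\eta+Mf. \tag{1}
$$

It is *time-invariant* if its matrices are constant, and *clock-dependent* if $F,G,H,M$ may be continuous functions of $\tau$. It is *stable* if its monodromy matrix, which is $Je^{FT}$ in the time-invariant case, has spectral radius below one. The *flow transfer function* of a time-invariant filter is $H(XI-F)^{-1}G+M$.

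A stable filter responds to the input $z^ke^{s\tau}$, $|z|=1$, with a steady state $z^ko(\tau)$. We use the following consequence of the Vandermonde determinant.

**(V)** If a sum of $m$ terms $z^ko_z(\tau)$, with distinct $z$ on the unit circle, tends to zero along a sequence of windows of $m$ consecutive steps, then every $o_z$ is zero.

A *moment* of $f_k$ is its integral over $[0,T]$ against a polynomial $\pi$. Since

$$
\int_0^T\pi f_k\,d\tau=\sum_{l\ge1}(-1)^{l-1}\pi^{(l-1)}(T)\,(\mathcal I^lf_k)(T), \tag{2}
$$

a chain of integrators that is reset at each event computes moments. Let $\Pi_m$ be the orthogonal projection of $L^2[0,T]$ onto polynomials of degree less than $m$. The coefficients of $\Pi_mf_k$ are moments of $f_k$.

We also use a modulating function, a classical device [10]. Let $\kappa(\tau)=(\tau(T-\tau))^\mu$ and $\hat\kappa(s)=\int_0^T\kappa e^{s\tau}d\tau$. For a polynomial $\mathsf f$ of degree at most $\mu$, define

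$$
\ell[\mathsf f](f_k)=\int_0^T\kappa\,\mathsf f(D)f_k\,d\tau=\int_0^T\big(\mathsf f(-D)\kappa\big)f_k\,d\tau. \tag{3}
$$

This is a moment, and $\ell[\mathsf f](e^{s\tau})=\mathsf f(s)\hat\kappa(s)$. By symmetry, $e^{-sT/2}\hat\kappa(s)$ is real for imaginary $s$. As $\mu\to\infty$, $\hat\kappa(s)/\hat\kappa(0)\to e^{sT/2}$ locally uniformly. Hence, for large $\mu$, $\hat\kappa$ has no zero in a given compact set.

## III. Problem Formulation

As in [1], consider the plant

$$
\begin{aligned}
\dot x&=A_cx+B_cu_c+P_cw,\\
x(t_k^+)&=A_dx(t_k^-)+B_du_d(t_k^-)+P_dw(t_k^-),\\
y&=Cx+Qw,
\end{aligned}\tag{4}
$$

with $x\in\mathbb R^{n_x}$, $y\in\mathbb R^{n_y}$, and $u_c\in\mathbb R^{n_c}$. The entries of $w$ are $1$ and the real and imaginary parts of

$$
\zeta^i_k(\tau)=z_i^ke^{s_i\tau},\qquad s_i=\mathrm j\omega_i,\quad z_i=e^{\mathrm j\vartheta_i},\quad \vartheta_i=\omega_iT+\varphi_i,\quad i=1,\dots,q.
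$$

Here the $\omega_i>0$ are distinct frequencies and the $\varphi_i$ are phase jumps. Assume that the plant is known and stable, that $C\ne0$, and that $0,\pm s_i\notin\sigma(A_c)$.

Let $\mathcal P$ be the undisturbed plant with input $u=(u_c,u_d)$. The observer signal $d=y-\mathcal Pu$ does not depend on $u$. Its steady state [1, Sec. V-B] is a sum of terms $z^ko_z(\tau)$ with $z\in\{1,z_i,\bar z_i\}$, and it has the form

$$
d=d^0+\operatorname{Re}\sum_ic_i\zeta^i, \tag{5}
$$

where each $d^0_k$ is a constant plus a free response $Ce^{A_c\tau}x_k$.

A *linear parameterization with $N$ parameters* consists of stable filters $\mathcal Q_0,\dots,\mathcal Q_N$, of any order, with

$$
u=\sum_{j=0}^N\theta_j\mathcal Q_jd,\qquad y=\mathcal S_\theta d,\qquad \mathcal S_\theta=\theta_0I+\sum_{j=0}^N\theta_j\mathcal P\mathcal Q_j,\qquad \theta_0=1. \tag{6}
$$

We say that $\theta$ *rejects* a disturbance if $y\to0$. The objective is to minimize $N$ so that every disturbance in a given family is rejected by some $\theta$.

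The controller of [1] is a time-invariant parameterization of this kind. Under the order conditions of [1, Theorem 2], its continuous phase and jump compensators alone have at least $n_yn_c(2q+1+n_x)(2q+2)$ parameters.

The disturbance has a *known channel* if

$$
(P_cw,\,P_dw,\,Qw)=(p_c,\,p_d,\,p_y)\,v,\qquad v=a_0+\operatorname{Re}\sum_ia_i\zeta^i, \tag{7}
$$

for known vectors such that $p(X)=p_y+C(XI-A_c)^{-1}p_c$ is not identically zero.

## IV. Lower Bounds on the Number of Parameters

This section counts the linear conditions that each sinusoid imposes on $\theta$. We let $\theta_0$ vary, so that these conditions are homogeneous.

**Lemma 1 (Rank of the Steady-State Response).** *Consider a stable time-invariant filter with scalar input, possibly with complex matrices. Suppose that $F,G,J,K$ are fixed and that $H_\theta,M_\theta$ are linear in $\theta$. Let $g_\theta$ be its flow transfer function. For $z\notin\sigma(Je^{FT})$, the input $z^ke^{s\tau}$ has a unique response whose state is $z^k$ times a function of $\tau$. Write its output as $z^ko(\tau)$. Then $o$, continued to $\tau\ge0$, has Laplace transform $E_\theta(X;s,z)/(X-s)$, where*

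$$
\begin{aligned}
E_\theta(X;s,z)&=g_\theta(X)+(X-s)H_\theta(XI-F)^{-1}(zI-Je^{FT})^{-1}\Gamma(s),\\
\Gamma(s)&=J\int_0^Te^{F(T-\tau)}Ge^{s\tau}d\tau+Ke^{sT}.
\end{aligned}\tag{8}
$$

*Moreover, fix $s$ and a subspace $\mathcal V$, and write $g(\mathcal V)=\{g_\theta:\theta\in\mathcal V\}$. For all but finitely many $z$, the map $\theta\mapsto E_\theta(\cdot\,;s,z)$ has rank at least $\dim g(\mathcal V)$ on $\mathcal V$.*

Proof: see Appendix A.

A family of filters that can place $m$ arbitrary notches must contain $m+1$ independent flow transfer functions. Lemma 1 then shows that a single sinusoid imposes at least $m+1$ conditions on that family. Summing over the sinusoids gives the next result.

**Theorem 1 (Known Channel).** *In (7), fix $a_0$ and nonzero $a_1,\dots,a_q$. Let $\Omega$ be a measurable set of positive measure. It consists of vectors $(\omega,\varphi)$ if the phase jumps are unknown, and of vectors $\omega$ if they are fixed. Suppose that every disturbance in $\Omega$ is rejected by some $\theta$. Then $N\ge q$, even for clock-dependent filters. For time-invariant filters, the following hold.*

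*(a) If the phase jumps are unknown, then $N\ge q(q+3)/2$.*

*(b) If the phase jumps have any fixed values, and $p_d$, $p_y$, $A_dp_c$, and $Cp_c$ are all zero, then $N\ge q(q+3)/2$.*

*(c) If the phase jumps are fixed, no $\varphi_i$ is a multiple of $\pi$, and $p_d$ and $p_y$ are zero, then $N\ge q+\lfloor q^2/4\rfloor$.*

Proof: see Appendix B.

The adaptive law of [1] projects its estimate onto a ball of radius $\theta_m$. The bound increases if one such ball must serve for all disturbance matrices.

**Theorem 2 (Unknown Disturbance Matrices).** *Fix any phase jumps and a time-invariant parameterization. Suppose that for each $\omega$ in a set of positive measure there is a radius $\theta_m$ with the following property: the triples $(P_c,P_d,Q)$ rejected by some $|\theta|\le\theta_m$ are dense among all triples. Then*

$$N\ge q(q+2).$$

Proof: see Appendix C.

Three points follow. (1) Raising the filter order does not remove the quadratic growth. (2) Narrowing the frequency band does not remove it, nor does excluding degenerate frequencies by observability conditions. (3) Phase jumps are not essential. Theorems 1(b) and 2 apply to ordinary sinusoids acting on a hybrid plant.

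## V. Controller Structure Design

This section gives two controllers, under the following assumption.

**Assumption R.** $B_d$ has full row rank, and $P(X)=C(XI-A_c)^{-1}B_c$ has full row rank as a rational matrix.

For $n_c=n_y$, Assumption R holds whenever the hybrid regulator equations of [1] are solvable for all $(P_c,P_d,Q)$. Indeed, the flow equations then force $P(0)$ to be nonsingular and have a unique solution in the bias column. The jump equation is therefore solvable for every $P_d$ only if $B_d$ is onto.

### A. Step-by-step plant inversion

The state can be reset at each event, so the plant needs to be inverted only over one step. No minimum-phase condition arises.

**Lemma 2 (Realizable Outputs).** *Under Assumption R, there is an even $\nu\ge2$ with the following property. Let*

$$
r_k(\tau)=\sum_{l\ge\nu}b_l(\tau)\,(\mathcal I^ld_k)(\tau)+\pi_k(\tau), \tag{9}
$$

*where the sum is finite and the $b_l$ are scalar polynomials. Let $\pi_k$ be a polynomial whose coefficients are fixed linear combinations of moments of finitely many earlier steps $d_{k-1},d_{k-2},\dots$. Then there is a stable filter $\mathcal Q$, depending only on the plant and the map $d\mapsto r$, with $\mathcal P\mathcal Qd-r\to0$. It is time-invariant if the $b_l$ are constant.*

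Proof: see Appendix D.

### B. An optimal time-invariant controller

Define $\alpha$ and $\beta$, with $\alpha_0=\beta_0=1$, by

$$
\prod_i(1-s_i^\nu Y)=\sum_{a=0}^q\alpha_aY^a,\qquad \prod_i(1-2Y\cos\vartheta_i)=\sum_{b=0}^q\beta_bY^b.
$$

Let $m=\nu(n_x+q+1)$ and $\mathsf b(Y)=\det(I-YA_c^\nu)$. Define

$$
\begin{aligned}
\mathcal T_a&=\mathsf b(\mathcal I^\nu)\,\mathcal I^{\nu a},&\qquad \mathcal T&=\sum_a\alpha_a\mathcal T_a,\\
\mathsf h_b(\delta)&=(1-\delta)(1+\delta^2)^{q-b}\delta^b,&\qquad \mathsf h&=\sum_b\beta_b\mathsf h_b.
\end{aligned}\tag{10}
$$

On each step, $\mathcal T$ reduces the steady state of $d$ to a polynomial, and $\mathsf h$ predicts that polynomial from earlier steps. This product of a flow model and a jump model is in the spirit of [6], [7]. Set

$$
\mathcal S_{a0}=\mathcal T_a+(\mathsf h_0(\delta)-1)\Pi_m\mathcal T_a,\qquad \mathcal S_{ab}=\mathsf h_b(\delta)\Pi_m\mathcal T_a\quad(b\ge1). \tag{11}
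$$

The operator $\mathcal S_{00}-I$ and all other $\mathcal S_{ab}$ have the form (9) with constant $b_l$. Let $\mathcal Q_{ab}$ be the filters that Lemma 2 provides for them.

**Theorem 3 (Attaining the Bound).** *Under Assumption R, the filters $\mathcal Q_{ab}$, $0\le a,b\le q$, form a time-invariant parameterization with $N=q(q+2)$. For all frequencies and phase jumps, the parameter $\theta^*_{ab}=\alpha_a\beta_b$ rejects every $(P_c,P_d,Q)$. It satisfies $|\theta^*|\le3^q(1+\max_i\omega_i^\nu)^q$.*

Proof: see Appendix E.

Theorem 3 has three consequences. (1) Under Assumption R, the bound of Theorem 2 is exact for every $q$. (2) The count is independent of the plant dimensions, and it is less than a quarter of the count in [1]. (3) Frequencies may alias with each other or with the step period, which the observability conditions of [1] exclude for a scalar output.

### C. A clock-dependent controller with linearly many parameters

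Lemma 1 uses the fact that independent time-invariant flows give independent outputs from rest. This fails for a Volterra operator $\mathcal K$ whose kernel vanishes to high order at both ends of the integration interval. The filters $\mathcal K\gamma(D)$ then need no differentiation, and they all map $e^{s\tau}$ to multiples of one function. Kernels of this type are used in finite-time frequency estimation [11]. The next lemma shows that two of them suffice to represent a Taylor remainder.

**Lemma 3 (Two-Kernel Taylor Formula).** *Let $L$ and $\nu$ be positive and even, and let $n=3L+\nu$. There are polynomials $k_1(\tau,\tau')$ and $k_2(\tau,\tau')$, both divisible by $\tau'^L(\tau-\tau')^{L+\nu}$, such that every smooth $f$ satisfies*

$$
f(\tau)=\sum_{l<n}f^{(l)}(0)\frac{\tau^l}{l!}+\mathcal K_1D^nf+\mathcal K_2D^{n+L}f, \tag{12}
$$

*where $\mathcal K_cf=\int_0^\tau k_c(\tau,\tau')f(\tau')\,d\tau'$.*

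**Theorem 4 (Clock-Dependent Filters).** *Under Assumption R, for every $\bar\omega>0$ there is a clock-dependent parameterization with $N=5q$ and the following property. For all distinct frequencies in $(0,\bar\omega]$ and all phase jumps, a single $\theta^*$ rejects every $(P_c,P_d,Q)$.*

Proofs: see Appendix F.

With Theorem 1, this shows that the optimal count is of order $q$ with a clock and of order $q^2$ without one. The clock needs no additional sensor, since the controller already uses the event times.

## VI. Adaptive Output Feedback

This section shows that the bounds apply to adaptive controllers as well as to constant parameters. Replace $\theta_j$ in (6) by an estimate $\hat\theta_j(t)$. It may multiply the output of $\mathcal Q_j$ or, as in [1], its input.

Let $y^\theta=\mathcal S_\theta d$, which the controller can compute for any constant $\theta$. Define $\Phi_k:\mathbb R^N\to L^2[0,T]$ by $\Phi_k\theta=\sum_{j\ge1}\theta_j(\mathcal P\mathcal Q_jd)_k$. The standard normalized gradient law [12], with the estimate held constant on each step, is

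$$
\hat\theta_{k+1}=\hat\theta_k-\frac{\Phi_k^*\varepsilon_k}{1+\|\Phi_k\|^2},\qquad \varepsilon_k=y_k^{\hat\theta_k}. \tag{13}
$$

**Theorem 5 (Adaptive and Constant Parameters).** *Fix a parameterization and a disturbance.*

*(a) If some $\theta^*$ rejects the disturbance, then under (13) all signals are bounded and $y\to0$.*

*(b) Suppose that an estimate satisfies $|\hat\theta(t)|\le\theta_m$ and $\sup_{t\le t'\le t+T}|\hat\theta(t')-\hat\theta(t)|\to0$, and that it gives $y\to0$. Then some constant $|\theta|\le\theta_m$ rejects the disturbance.*

Proof: see Appendix G.

Thus every construction in this paper yields an adaptive controller with the same parameter count. Conversely, no adaptive law with bounded estimates and vanishing parameter speed can evade the lower bounds.

## VII. Case Study: Bipedal Walking on Moving Ground

With vertical ground acceleration neglected, the center-of-mass tracking error in [1, Sec. VII] satisfies

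$$
\ddot\epsilon+k_d\dot\epsilon+k_p\epsilon=v+u_c,\qquad (\epsilon,\dot\epsilon)(t_k^+)=-u_d(t_k^-), \tag{14}
$$

where $k_p,k_d>0$ and $-v$ is the horizontal ground acceleration. This is a known channel with $A_d=0$, $p_d=0$, and $p_y=0$.

Fix $\bar\omega>0$. Let $N^*$ be the least size of a time-invariant parameterization that can reject every $v$ in (7) with $q$ distinct frequencies in $(0,\bar\omega]$ and the indicated phase jumps.

**Theorem 6 (Minimum for the Walking Model).** *For (14), $N^*$ is as follows.*

| Output | No phase jumps | Unknown phase jumps |
|---|---|---|
| $y=(\epsilon,\dot\epsilon)$ | $N^*=q$ | $N^*=q(q+3)/2$ |
| $y=\epsilon$ | $N^*=q(q+3)/2$ | $q(q+3)/2\le N^*\le q(q+2)$ |

Proof: see Appendix H.

For $y=\epsilon$, the order conditions of [1] require at least $4q^2+14q+8$ parameters, which is 52 for two frequencies. If the ground motion has no phase jumps, the minimum for two frequencies is 5. Supplying the velocity error to the compensator lowers it to 2. This last saving is fragile: by Theorem 1(c), known phase jumps that are not multiples of $\pi$ restore quadratic growth, however small they are.

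## VIII. Discussion

### A. Scope of the bounds

The lower bounds concern exact rejection by finite-dimensional filters with linear dependence on the parameters. They do not cover approximate rejection, delay lines, or nonlinear parameterizations. For example, $\theta^*$ in Theorem 3 is bilinear in only $2q$ numbers. Theorem 2 says that no time-invariant linear design with bounded parameters is smaller than the full list of their products.

Our constructions use high-order moments and plant inversion. We have not analyzed their sensitivity to noise, step-time variation, or torque limits, and we report no simulations. Assumption R is also stronger than solvability for one particular disturbance, which is what [1] assumes.

### B. Remaining gaps

Three constants remain undetermined. The last entry of the table is known within a factor of two. Without the bounded parameter set of Theorem 2, the minimum for unknown matrices and phase jumps lies between $q(q+3)/2$ and $q(q+2)$ under Assumption R. The clock-dependent minimum lies between $q$ and $5q$.

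## IX. Conclusion

We bounded the number of linearly adapted parameters needed to reject $q$ unknown sinusoids exactly under periodic jumps. For time-invariant filters, the quadratic order in [1] cannot be improved. Under Assumption R, with unknown disturbance matrices and bounded parameters, the minimum is exactly $q(q+2)$. On the same plants and over a bounded band, clock-dependent filters reduce the count to $5q$.

## Appendix

### A. Proof of Lemma 1

With $\eta_k=z^k\eta_0$, the jump equation becomes $z\eta_0(0)=Je^{FT}\eta_0(0)+\Gamma(s)$. Solving for $\eta_0(0)$ and transforming the flow equation gives (8).

All $E_\theta$ and $g_\theta$ lie in the finite-dimensional space of proper rational vectors with denominator $\det(XI-F)$. Choose bases of this space and of $\mathcal V$. The matrix of $\theta\mapsto g_\theta$ has a nonzero minor of order $\dim g(\mathcal V)$. The corresponding minor of $\theta\mapsto E_\theta$ is rational in $z$. By (8), it tends to that nonzero value as $z\to\infty$, so it has finitely many zeros. ∎

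### B. Proof of Theorem 1

Realize the map $v\mapsto y$ by cascading the channel with all the $\mathcal P\mathcal Q_j$ in parallel. Only the output matrices depend on $\theta\in\mathcal V_0=\mathbb R^{N+1}$, and they do so linearly.

Remove from $\Omega$ the null set where the numbers $1,z_i,\bar z_i$ are not distinct. For time-invariant filters, also remove the null set where some $s_i\in\sigma(F)$. By (V), a rejecting $\theta$ has zero steady-state response to each $\zeta^i$.

Let $\xi_i$ denote $(\omega_i,\varphi_i)$ or $\omega_i$, as appropriate. We choose $\xi_1,\dots,\xi_q$ in turn. After $l$ choices, we require the section of $\Omega$ over them to have positive measure, or to be nonempty if $l=q$. By Fubini's theorem, the admissible values at each stage form a set of positive measure, so we may avoid any null set.

Let $\mathcal V_l\subset\mathcal V_0$ be the subspace with zero steady-state response to $\zeta^1,\dots,\zeta^l$. Each $\mathcal V_l$ contains a rejecting parameter, which has $\theta_0=1$.

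*The bound $N\ge q$.* Take $\theta\in\mathcal V_l$ with $\theta_0=1$. On one step and from rest, $\mathcal S_\theta$ is the identity plus a Volterra operator with bounded kernel, so it is injective. From rest, the channel is injective on sums of exponentials because $p\ne0$.

If $\theta$ annihilates $z^ke^{s\tau}$ in steady state, then its response from rest to $e^{s\tau}$ is a free response. The free responses form a finite-dimensional space, so injectivity allows only finitely many such $s$. We may therefore arrange that $\theta\notin\mathcal V_{l+1}$. This gives $\dim\mathcal V_0\ge q+1$.

*Flow dimensions.* From now on the filters are time-invariant. We have $g_\theta=S_\theta p$, where $S_\theta$ is the flow transfer function of $\mathcal S_\theta$. Since $P$ is strictly proper, $S_\theta(\infty)=\theta_0I$. Hence $g_\theta\ne0$ when $\theta_0=1$, and $m_l=\dim g(\mathcal V_l)\ge1$.

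By (8), $E_\theta(s_i;s_i,z_i)=g_\theta(s_i)$, so every element of $g(\mathcal V_{l+1})$ vanishes at $s_{l+1}$. Choose $s_{l+1}$ away from the zeros of one nonzero element of $g(\mathcal V_l)$. Then $m_{l+1}\le m_l-1$, and hence

$$
m_l\ge q-l+1. \tag{15}
$$

Let $\rho_l$ be the complex rank of $\theta\mapsto E_\theta(\cdot\,;s_{l+1},z_{l+1})$ on $\mathcal V_l$. Its real kernel $\mathcal V_{l+1}$ has codimension at least $\rho_l$ in $\mathcal V_l$. Since $\dim\mathcal V_q\ge1$,

$$
N\ge\sum_{l=0}^{q-1}\rho_l. \tag{16}
$$

*Part (a).* By Lemma 1, $\rho_l\ge m_l$ for almost every $\xi_{l+1}$. Then (15) and (16) give $N\ge2+3+\dots+(q+1)=q(q+3)/2$.

*Parts (b) and (c).* Let $G',J',K'$ be the matrices of the second stage of the cascade. Since $p_d=0$ and $p_y=0$, the cascade has

$$
K=0,\qquad G=\begin{bmatrix}p_c\\0\end{bmatrix},\qquad JG=\begin{bmatrix}A_dp_c\\K'Cp_c\end{bmatrix}.
$$

Put $c=e^{\mathrm j\varphi_{l+1}}$. By stability, $E_\theta(\cdot\,;s,ce^{sT})$ is analytic in $s$ on an open half-plane containing $\operatorname{Re}s\ge0$. As $s\to+\infty$ along the real axis,

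$$
se^{-sT}\Gamma(s)=sJ(sI-F)^{-1}\big(I-e^{(F-sI)T}\big)G\to JG.
$$

Therefore $E_\theta\to g_\theta-\bar c\,g'_\theta$, where $g'_\theta=H_\theta(XI-F)^{-1}JG$ has real coefficients. A minor that is nonzero in this limit has isolated zeros on the imaginary axis. Thus, for almost every $\omega_{l+1}$, $\rho_l$ is at least the rank of $g-\bar cg'$ on $\mathcal V_l$.

In (b), $JG=0$. Hence $\rho_l\ge m_l$, and we conclude as in (a).

In (c), $c\ne\bar c$, so $g$ is a linear combination of $g-\bar cg'$ and $g-cg'$. These two maps are conjugate and have equal rank. Hence $\rho_l\ge\lceil m_l/2\rceil$, and

$$
N\ge\sum_{m=2}^{q+1}\lceil m/2\rceil=q+\lfloor q^2/4\rfloor.\qquad∎
$$

### C. Proof of Theorem 2

*Separating the transient from the sinusoid.* The steady-state output is continuous in $(\theta,P_c,P_d,Q)$. By compactness, every triple is therefore rejected by some $|\theta|\le\theta_m$.

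Since $C\ne0$, the map induced by $A_c$ on the quotient by the unobservable subspace has an eigenvector. This gives complex $\lambda$, $b$, and $c\ne0$ with $Ce^{A_c\tau}b=e^{\lambda\tau}c$. For $\varepsilon>0$, choose $P_c=0$ and

$$
P_dw=\operatorname{Re}\sum_ie^{-s_iT}(z_iI-A_de^{A_cT})b\,\zeta^i,\qquad Qw=\varepsilon\operatorname{Re}\sum_ic\,\zeta^i.
$$

The uncontrolled plant then has the steady state $x_k=\operatorname{Re}\sum_iz_i^ke^{A_c\tau}b$. Hence

$$
d_k=\operatorname{Re}\sum_iz_i^k\big(e^{\lambda\tau}+\varepsilon e^{s_i\tau}\big)c.
$$

Apply Lemma 1 to $f\mapsto\mathcal S_\theta(cf)$, for which $g_\theta(\infty)=\theta_0c$. Discard the null set of $\omega$ where $1,z_i,\bar z_i$ are not distinct or some $s_i\in\sigma(F)\cup\{\lambda\}$. By (V), a rejecting parameter satisfies

$$
\frac{E_\theta(X;\lambda,z_i)}{X-\lambda}+\varepsilon\frac{E_\theta(X;s_i,z_i)}{X-s_i}=0.
$$

The residue at $X=s_i$ gives $g_\theta(s_i)=0$. Let $\varepsilon\to0$ and take a limit point of the bounded parameters. We obtain a solution with $\theta_0=1$ of

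$$
g_\theta(s_i)=0,\qquad E_\theta(\cdot\,;\lambda,z_i)=0,\qquad i=1,\dots,q. \tag{17}
$$

*Making $s$ and $z$ independent.* Write (17) as $\Lambda(s,z)\theta=0$. The entries of $\Lambda$ are rational in $(s,z)\in\mathbb C^{2q}$. Let $\Lambda'$ be $\Lambda$ with the row $(1,0,\dots,0)$ appended. There is a nonzero polynomial $\Delta(s,z)$ such that both matrices are defined and have their maximal ranks wherever $\Delta\ne0$.

Substituting $s_i=\mathrm j\omega_i$ and $z_i=e^{\mathrm j(\omega_iT+\varphi_i)}$ turns $\Delta$ into a nonzero exponential polynomial in $\omega$. Its zeros form a null set. Hence (17) has a solution with $\theta_0=1$ at some point where $\Delta\ne0$, and $\operatorname{rank}\Lambda'>\operatorname{rank}\Lambda$ at that point. The same inequality then holds at every complex $(s,z)$ with $\Delta\ne0$. At each such point, (17) has a complex solution with $\theta_0=1$.

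*Counting.* Choose $z_1,\dots,z_q,s_1,\dots,s_q\in\mathbb C$ in this order. Keep $\Delta$ nonzero as a polynomial in the remaining variables, which excludes finitely many values at each stage. Let

$$
\mathcal V_l=\{\theta\in\mathbb C^{N+1}:E_\theta(\cdot\,;\lambda,z_i)=0\text{ for }i\le l\}.
$$

By Lemma 1, we may choose $z_{l+1}$ so that $\dim\mathcal V_l-\dim\mathcal V_{l+1}\ge\dim g(\mathcal V_l)$.

Next, impose the conditions $g_\theta(s_i)=0$ on $g(\mathcal V_q)$ one at a time. The remaining space is never zero, because it contains some $g_\theta$ with $g_\theta(\infty)=c$. Each $s_i$ can therefore be chosen to lower its dimension. Thus $\dim g(\mathcal V_l)\ge\dim g(\mathcal V_q)\ge q+1$ for every $l$, and

$$
N+1\ge q(q+1)+\dim\mathcal V_q\ge(q+1)^2.\qquad∎
$$

### D. Proof of Lemma 2

Let $P^+$ be a rational right inverse of $P$. Let $\chi$ be a monic common denominator of $P^+$ and $(XI-A_c)^{-1}B_cP^+$. The polynomial matrices $U=\chi P^+$ and $V=(XI-A_c)^{-1}B_cU$ satisfy

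$$
(XI-A_c)V=B_cU,\qquad CV=\chi I.
$$

Take an even $\nu\ge2$ larger than their degrees. The filter has four groups of states:

1. a chain of integrators of $d$, reset to zero at each event;
2. a shift register that stores the moments of earlier steps, obtained from (2);
3. a chain of integrators that generates $\pi_k$, loaded at each event from groups 1 and 2;
4. the state of $\chi(D)\xi=r$, reset to zero at each event.

The derivatives of $r$ of order less than $\nu$ are linear functions of these states. The same is then true of $\bar x=V(D)\xi$ and $u_c=U(D)\xi$. All coefficients are polynomial in $\tau$, and they are constant if the $b_l$ are. On each step,

$$
\dot{\bar x}=A_c\bar x+B_cu_c,\qquad C\bar x=r.
$$

The value $\bar x(t_k^+)$ is a linear function of the filter state at $t_k^-$. With a right inverse $B_d^\dagger$, we may therefore set

$$
u_d(t_k^-)=B_d^\dagger\big(\bar x(t_k^+)-A_d\bar x(t_k^-)\big).
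$$

The difference between $\bar x$ and the state of $\mathcal P$ obeys the unforced plant dynamics, so it decays. With zero input, the filter state vanishes after finitely many events, so the filter is stable. ∎

### E. Proof of Theorem 3

There are $(q+1)^2$ filters and $\theta^*_{00}=1$, so $N=q(q+2)$. By (11), up to a decaying term,

$$
y=\sum_{a,b}\alpha_a\beta_b\mathcal S_{ab}d=(I-\Pi_m)\mathcal Td+\Pi_m\mathcal T\,\mathsf h(\delta)d.
$$

Consider the steady state of $d$. Since $D\mathcal I$ is the identity,

$$
D^m\mathcal Td_k=D^\nu\det(D^\nu I-A_c^\nu)\prod_i(D^\nu-s_i^\nu)\,d_k.
$$

Because $\nu$ is even, this operator is a multiple of $D\det(DI-A_c)\prod_i(D^2+\omega_i^2)$, which annihilates $d_k$ by (5). Thus $\mathcal Td_k$ is a polynomial of degree less than $m$, and the first term of $y$ vanishes.

The second term vanishes because

$$
\mathsf h(\delta)=(1-\delta)\prod_i(1-z_i\delta)(1-\bar z_i\delta)
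$$

annihilates the steady state of $d$. Finally, $\sum|\alpha_a|\le(1+\max_i\omega_i^\nu)^q$ and $\sum|\beta_b|\le3^q$. ∎

### F. Proofs of Lemma 3 and Theorem 4

*Lemma 3.* Put $\psi_0(x)=(1-x)^{n-1}/(n-1)!$. Hermite interpolation gives a polynomial $\psi$ of degree less than $4L+\nu$ with

$$
\psi^{(l)}(0)=0\quad\text{and}\quad\psi^{(L+l)}(0)=\psi_0^{(l)}(0)\quad(l<L),\qquad \psi^{(l)}(1)=0\quad(l<2L+\nu).
$$

Define

$$
k_2=\tau^{n+L-1}\psi(\tau'/\tau),\qquad k_1=\tau^{n-1}\big(\psi_0-\psi^{(L)}\big)(\tau'/\tau).
$$

Since $n=3L+\nu$, both are polynomials. Both $\psi$ and $\psi_0-\psi^{(L)}$ vanish to order at least $L$ at $0$ and at least $L+\nu$ at $1$, which gives the divisibility. Moreover,

$$
k_1+\partial_{\tau'}^Lk_2=\frac{(\tau-\tau')^{n-1}}{(n-1)!}.
$$

Insert this in Taylor's integral remainder and integrate the second term by parts $L$ times. The boundary terms vanish and $L$ is even, so (12) follows. ∎

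*Theorem 4.* Define the coprime even polynomials

$$
\mathsf a(X)=X^2\det(X^2I-A_c^2),\qquad \mathsf w(X)=\prod_i(X^2+\omega_i^2).
$$

Apply Lemma 3 with $L=\deg(\mathsf{aw})=2(n_x+q+1)$. In steady state, (5) gives $\mathsf a(D)d^0=0$ and $(\mathsf{aw})(D)d=0$.

*The remainder terms.* Let $\gamma_1$ and $\gamma_2$ be the remainders of $X^n$ and $X^{n+L}$ modulo $\mathsf{aw}$. In steady state, they may replace these powers in (12).

Each $\gamma_c$ is the sum of a fixed polynomial, namely the remainder modulo $\mathsf a$, and $\mathsf a\mathsf c_c$, where $\mathsf c_c$ is even and of degree less than $2q$. The coefficients of $\mathsf c_1$ and $\mathsf c_2$ are $2q$ parameters.

Since $\deg\gamma_c<L$, integration by parts shows that $\mathcal K_c\gamma_c(D)$ is the Volterra operator with kernel $\gamma_c(-\partial_{\tau'})k_c$. This kernel is divisible by $(\tau-\tau')^\nu$. Expanding it in powers of $\tau-\tau'$ gives the form (9).

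*The Taylor coefficients.* Choose $\mu\ge n+L$ so that $\hat\kappa$ has no zero at the roots of $\mathsf a$ or on $\mathrm j[-\bar\omega,\bar\omega]$. Let $\gamma_0$ be the real polynomial of degree less than $\deg\mathsf a$ that interpolates $1/\hat\kappa$ at the roots of $\mathsf a$, with multiplicity.

Every solution of $\mathsf a(D)f=0$ has the form $c\,e^{A\tau}b$ with $\mathsf a(A)=0$. Since $\gamma_0(A)\hat\kappa(A)=I$, it satisfies $\ell[X^l\gamma_0](f)=f^{(l)}(0)$.

Let $\mathsf c_3$ be the real polynomial of degree less than $2q$ with

$$
\mathsf c_3(s_i)=z_i\,\frac{1/\hat\kappa(s_i)-\gamma_0(s_i)}{\mathsf a(s_i)},\qquad i=1,\dots,q.
$$

For $l<n$, define

$$
\hat d_{k,l}=\ell[X^l\gamma_0]\Big(\big((1-\mathsf h(\delta))d\big)_k\Big)+\ell[X^l\mathsf a\mathsf c_3](d_{k-1}).
$$

This uses only moments of earlier steps. It is affine in $\beta_1,\dots,\beta_q$ and the coefficients of $\mathsf c_3$, which are $3q$ further parameters.

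In steady state, $(1-\mathsf h(\delta))d=d$. The component $d^0$ then contributes exactly $(d^0_k)^{(l)}(0)$ to $\hat d_{k,l}$. The signal $\zeta^i$ contributes

$$
z_i^ks_i^l\,\hat\kappa(s_i)\big[\gamma_0(s_i)+z_i^{-1}\mathsf a(s_i)\mathsf c_3(s_i)\big]=z_i^ks_i^l.
$$

Hence $\hat d_{k,l}=d_k^{(l)}(0)$. By (12), the output

$$
r_k=-\mathcal K_1\gamma_1(D)d_k-\mathcal K_2\gamma_2(D)d_k-\sum_{l<n}\hat d_{k,l}\frac{\tau^l}{l!}
$$

equals $-d_k$ in steady state. It is affine in $5q$ parameters whose ideal values depend only on $(\omega,\varphi)$. Applying Lemma 2 to each of its $5q+1$ terms completes the proof. ∎

### G. Proof of Theorem 5

We first record a swapping argument; compare [1, Lemma 2] and [12]. Suppose that $\hat\theta$ is bounded and that its variation over one step tends to zero, as in (b). Apart from decaying initial responses, $y(t)-y^{\hat\theta(t)}(t)$ is a sum of outputs of exponentially stable systems. Their inputs at time $t'\le t$ are bounded signals multiplied by $\hat\theta_j(t')-\hat\theta_j(t)$. These factors are bounded and tend to zero on every window of fixed length ending at $t$. Therefore

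$$
y(t)-y^{\hat\theta(t)}(t)\to0. \tag{18}
$$

*Part (a).* Put $\tilde\theta_k=\hat\theta_k-\theta^*$ and $n_k=1+\|\Phi_k\|^2$. The sequence $n_k$ is bounded. We have $\varepsilon_k=\Phi_k\tilde\theta_k+y_k^{\theta^*}$, and the last term decays exponentially. From (13),

$$
|\tilde\theta_{k+1}|^2\le|\tilde\theta_k|^2-\frac{\|\varepsilon_k\|^2-2\|\varepsilon_k\|\,\|y_k^{\theta^*}\|}{n_k}\le|\tilde\theta_k|^2-\frac{\|\varepsilon_k\|^2}{2n_k}+2\|y_k^{\theta^*}\|^2.
$$

Thus $\hat\theta$, and with it every signal, is bounded. Also $\|\varepsilon_k\|\to0$, so $\hat\theta_{k+1}-\hat\theta_k\to0$. The functions $\varepsilon_k$ have uniformly bounded derivatives, so they tend to zero uniformly. Now (18) gives $y\to0$.

*Part (b).* Let $\theta$ be a limit point of $\hat\theta(t_k)$. By (18), $y^\theta$ tends to zero along a sequence of windows of $2q+1$ steps. By (V), its steady state is zero. ∎

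### H. Proof of Theorem 6

The lower bound $q$ is the first claim of Theorem 1. Theorem 1(a) gives the lower bounds in the second column. For $y=\epsilon$ we have $Cp_c=0$, so Theorem 1(b) gives the remaining one. With $y=\epsilon$, Assumption R holds, and Theorem 3 gives the upper bound $q(q+2)$.

Three constructions remain. In each, we take $u_d=0$ and make $v+u_c$ vanish after finitely many steps, which implies $y\to0$.

*Available signals.* Let $d_1$ be the position component of $d$. After the first event, $d_1$ and $\dot d_1$ start each step at zero. Hence

$$
\mathcal I^2v=d_1+k_d\mathcal Id_1+k_p\mathcal I^2d_1,\qquad \mathcal Iv=\dot d_1+k_dd_1+k_p\mathcal Id_1.
$$

Time-invariant filters thus provide $\mathcal I^lv$ and its end-of-step value for $l\ge2$ when $y=\epsilon$. They do so for all $l\ge1$ when $y=(\epsilon,\dot\epsilon)$. Moments are stored and polynomials are generated as in Appendix D.

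In this proof, redefine

$$
\mathcal T=\prod_i(1+\omega_i^2\mathcal I^2)=\sum_{a=0}^q\alpha_a\mathcal I^{2a},\qquad \Pi=\Pi_{2q+1}.
$$

Let $\mathbf 1$ be the constant function. Write $W_i(Y)=\prod_{l\ne i}(Y+\omega_l^2)=\sum_{a=0}^{q-1}\alpha^i_aY^{q-1-a}$, and put $\pi_i=\sum_a\alpha^i_a\mathcal I^{2a}\mathbf 1$. Since $(1+\omega_i^2\mathcal I^2)e^{\pm s_i\tau}=1\pm s_i\tau$,

$$
\mathcal Te^{\pm s_i\tau}=(1\pm s_i\mathcal I)\pi_i. \tag{19}
$$

The polynomials $\pi_i$ and $\mathcal T\mathbf 1$ are even, and $\mathcal I\pi_i$ is odd. All have degree at most $2q$, so $\Pi\mathcal Tv=\mathcal Tv$.

With $\check f(\tau)=f(T-\tau)$, define $(\mathcal Ef)(\tau)=(\Pi\mathcal T\check f)(-\tau)$. This polynomial is linear in $\alpha$, and its coefficients are moments of $f$. By (19) and parity,

$$
\mathcal Ee^{s_i\tau}=e^{s_iT}\,\mathcal Te^{s_i\tau},\qquad \mathcal E\mathbf 1=\mathcal T\mathbf 1. \tag{20}
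$$

*Both outputs, no phase jumps.* Take

$$
u_c=(\mathcal T-1)v-\delta\mathcal Ev. \tag{21}
$$

Since $z_i=e^{s_iT}$, (20) gives $v+u_c=\mathcal Tv-\delta\mathcal Ev=0$. The parameters are $\alpha_1,\dots,\alpha_q$.

*Position only, no phase jumps.* By (2), the only unavailable quantity in (21) is $(\mathcal Iv_{k-1})(T)$. Let $\psi$ be the Legendre polynomial of degree $2q+1$ on $[0,T]$, normalized by $\psi(T)=1$. Then $\int_0^T\psi\,\mathcal Tv_{k-1}=0$.

Expand this identity by (2). The term $(\mathcal Iv_{k-1})(T)$ appears with coefficient one. Every other term involves $\mathcal I^l$ with $l\ge2$ and is linear in $\alpha=(1,\alpha_1,\dots,\alpha_q)$.

Substituting the resulting expression in (21) gives an available control law that is a quadratic form in $\alpha$. It is linear in the products $\alpha_a\alpha_b$, $0\le a\le b\le q$, of which $\alpha_0^2=1$ is fixed. This leaves $\binom{q+2}{2}-1=q(q+3)/2$ parameters.

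*Both outputs, unknown phase jumps.* Choose $\mu\ge2q$ so that $\hat\kappa$ has no zero on $\mathrm j[-\bar\omega,\bar\omega]$. Then $\kappa_i=e^{-s_iT/2}\hat\kappa(s_i)$ is real and nonzero.

For a real symmetric matrix $\Theta$ indexed by $0\le a,b\le q-1$, define

$$
\mathcal Bf=\sum_{a,b}\Theta_{ab}\Big(\ell[X^{2(q-1-b)}](f)+\ell[X^{2(q-b)-1}](f)\,\mathcal I\Big)\mathcal I^{2a}\mathbf 1.
$$

Take

$$
u_c=(\mathcal T-1)v-\delta\Pi\mathcal Tv+(1-\delta)(\delta^2\mathcal E-\delta\mathcal B)v.
$$

This law is causal and affine in $(\alpha_1,\dots,\alpha_q,\Theta)$, which are $q+q(q+1)/2=q(q+3)/2$ parameters. It gives

$$
v+u_c=(I-\Pi)\mathcal Tv+(1-\delta)\big(\Pi\mathcal T+\delta^2\mathcal E-\delta\mathcal B\big)v.
$$

The first term is zero, and the factor $1-\delta$ removes the bias from the second. Choose the Bezoutian-type matrix

$$
\Theta=\sum_i\gamma_i\,\alpha^i(\alpha^i)^{\mathsf T},\qquad \gamma_i=\frac{2\cos(\varphi_i+\omega_iT/2)}{\kappa_iW_i(s_i^2)}.
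$$

Since $W_l(s_i^2)=0$ for $l\ne i$, (19) yields

$$
\mathcal Be^{s_i\tau}=2\cos(\varphi_i+\omega_iT/2)\,e^{s_iT/2}\,\mathcal Te^{s_i\tau}.
$$

Together with (20), this shows that on step $k$,

$$
\big(\Pi\mathcal T+\delta^2\mathcal E-\delta\mathcal B\big)\zeta^i=z_i^{k-1}e^{s_iT/2}\Big[z_ie^{-s_iT/2}+z_i^{-1}e^{s_iT/2}-2\cos(\varphi_i+\omega_iT/2)\Big]\mathcal Te^{s_i\tau}.
$$

The bracket is zero, because $z_ie^{-s_iT/2}=e^{\mathrm j(\varphi_i+\omega_iT/2)}$. ∎
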